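\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{anm}[satz]{Remark}
\newtheorem{bsp}[satz]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{A Grothendieck-Type Characterization of Musielak--Orlicz Norms by Sequences of Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $1$-unconditional norm on $\R^n$ is equivalent to a Musielak--Orlicz norm if and only if both the norm and its dual are equivalent to expected maxima $\Ex\max_i|x_iX_i|$ of arbitrarily dependent random variables, or merely to submodular norms. The constants do not depend on $n$, and the Musielak--Orlicz function is given by a formula. The submodular criterion also characterizes Musielak--Orlicz spaces among Banach function spaces with the Fatou property over a $\sigma$-finite measure. If one only assumes that independent coordinates maximize the expectation of the norm and of its dual up to a sufficiently large fixed factor, the conclusion fails, and the worst equivalence constant is $\exp(\Theta(\sqrt{\log\log n}))$.
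\end{abstract}

\section{Introduction}

Expected maxima are a standard link between probability and the local theory of Banach spaces. We say that integrable random variables $X_1,\ldots,X_n$, none of them almost surely zero, \emph{generate} the norm
\begin{equation}\label{eq:gen}
   x\longmapsto \Ex\max_{1\le i\le n}|x_iX_i|,\qquad x\in\R^n.
\end{equation}
Kwapie\'n and Sch\"utt \cite{KS} showed that a random permutation of a fixed vector generates an Orlicz norm, up to absolute constants. They used such estimates to describe the finite-dimensional symmetric subspaces of $L_1$. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW,GLSW2} treated independent identically distributed variables. Christensen, Prochno and Riemer \cite{CPR} inverted their result and computed a generating distribution from the Orlicz function. If the distributions are allowed to differ, independent variables correspond in the same way to Musielak--Orlicz norms \cite{ACPP}.

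Dependent variables generate many more norms, for instance that of $\ell_1^m(\ell_\infty^m)$. How can one tell from a norm whether it comes from independent variables? The inversion formula suggests a test. Musielak--Orlicz norms are stable under duality, so the dual norm must be generated by random variables too. We prove that this necessary condition is sufficient.

Only one property of \eqref{eq:gen} is needed. A \emph{lattice norm} is a norm $F$ with $F(x)\le F(y)$ whenever $|x|\le|y|$, and we write $F_*$ for its dual. As in \cite{PRS}, a lattice norm is \emph{submodular} if
$$
   F(x\vee y)+F(x\wedge y)\le F(x)+F(y)\qquad\text{for all }x,y\ge0.
$$
Every norm of the form \eqref{eq:gen} is submodular. Two norms $F,G$ on the same space are \emph{$D$-equivalent} if $cF\le G\le DcF$ for some $c>0$. Thus equivalence always refers to the identity map.

\begin{satz}\label{main}
Let $\norm{\cdot}$ be a lattice norm on $\R^n$, and let $F,G$ be submodular norms with
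$$
   F\le\norm{\cdot}\le\alpha F,\qquad G\le\norm{\cdot}_*\le\beta G.
$$
Let $b\ge0$ be a maximizer of $F/G_*$ with $F(b)=1$, and put
\begin{equation}\label{eq:formula}
   M_i(t)=F(b\vee te_i)-1,\qquad t\ge0,\quad i=1,\ldots,n.
\end{equation}
Then, for all $x\in\R^n$,
$$
   \frac1{2\alpha}\norm{x}\le\norm{x}_M\le\beta\norm{x}.
$$
Conversely, every Musielak--Orlicz norm on $\R^n$ is $5$-equivalent to a norm generated by independent random variables, and its dual is $10$-equivalent to such a norm.
\end{satz}

So if a norm and its dual are generated by arbitrary random variables, then up to absolute constants they are generated by independent ones. These can be obtained from the given variables by a change of density (Corollary \ref{cor:density}). In the same way we identify the finite unconditional sequences in $L_1$ that are equivalent to independent symmetric ones.

The model for Theorem \ref{main} is a consequence of Grothendieck's inequality: if a Banach space and its dual both embed into $L_1$-spaces, it is isomorphic to a Hilbert space \cite{LP}. The norms \eqref{eq:gen} come from sublattices of $L_1(\ell_\infty)$, and Musielak--Orlicz spaces take the place of Hilbert space. The criterion persists in infinite dimensions.

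\begin{satz}\label{function}
Let $X$ be a Banach function space with the Fatou property over a $\sigma$-finite measure space. Then $X$ is a Musielak--Orlicz space, up to an equivalent norm, if and only if both $X$ and its associate space $X'$ admit equivalent submodular norms.
\end{satz}

Pisier \cite{P} showed that, for spaces with the approximation property, the two embeddings into $L_1$ can be weakened to cotype $2$. There is a natural counterpart of cotype here. For a random vector $\xi$, let $\xi^{\rm ind}$ have independent coordinates with the same distributions as those of $\xi$. The \emph{correlation gap} of a lattice norm (see \cite{ADSY}) is the least $K$ such that
$$
   \Ex\norm{\xi}\le K\,\Ex\norm{\xi^{\rm ind}}
$$
for all integrable $\xi$. For Orlicz norms, an inequality of this kind is a main result of \cite{GLSW}. Every submodular norm has gap at most $2$. The analogue of Pisier's theorem turns out to be false, and we determine the rate at which it fails. Let $d(\norm{\cdot})$ be the infimum of all $D$ such that $\norm{\cdot}$ is $D$-equivalent to a Musielak--Orlicz norm.

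\begin{satz}\label{gap}
Let $n\ge3$ and $K\ge1$. Consider the lattice norms on $\R^n$ such that both the norm and its dual have correlation gap at most $K$.
\begin{enumerate}[(i)]
\item Every such norm satisfies
$$
  d(\norm{\cdot})\le CK^8\exp\sqrt{2\log(8K)\,\log\log n}.
$$
\item If $K\ge52$, there is such a norm, whose dual is even submodular, with
$$
  d(\norm{\cdot})\ge c_K\exp\sqrt{2\log\lfloor K/26\rfloor\,\log\log n}.
$$
\item Suppose that, for such a norm and also for its dual, any $m$ disjointly supported vectors of norm at least $1$ have a sum of norm greater than $64K$. Then $d(\norm{\cdot})\le CK^2m$.
\end{enumerate}
Here $C$ is an absolute constant and $c_K>0$ depends only on $K$.
\end{satz}

The closest earlier work we know is that of Montgomery-Smith and Semenov \cite[Section 6]{MS}, who build on an idea of Kalton. They study rearrangement invariant spaces whose norm is controlled from above, or from below, when distributions are mixed. They show that these two properties are dual to each other and together characterize Orlicz spaces. For symmetric norms our criterion is therefore, in substance, due to them. Their duality depends on rearrangement invariance, and the point of the present results is that no symmetry is assumed. Theorem \ref{gap}(ii) shows an obstruction that appears in this generality. Other sources of ideas are named where they are used.

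\section{Preliminaries}

A \emph{Young function} is a convex, left-continuous $M:[0,\infty)\to[0,\infty]$ with $M(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Its conjugate $M^*(s)=\sup_{t\ge0}(st-M(t))$ is a Young function, and $M^{**}=M$. Young functions $M_1,\ldots,M_n$ define the \emph{Musielak--Orlicz norm}
$$
   \norm{x}_M=\inf\Big\{t>0:\sum_{i=1}^nM_i(|x_i|/t)\le1\Big\}.
$$
We have $\norm{x}_M\le1$ exactly when $\sum_iM_i(|x_i|)\le1$. The dual norm lies between $\norm{\cdot}_{M^*}$ and $2\norm{\cdot}_{M^*}$.

A \emph{Banach function space} $X$ over $(\Omega,\mu)$ is an order ideal of measurable functions that contains a strictly positive function and carries a complete lattice norm. It has the \emph{Fatou property} if its unit ball is closed under increasing limits of nonnegative functions. The associate space $X'$ is defined by the pairing $\ip{g}{f}=\int gf\,d\mu$, and the Fatou property gives $X''=X$ \cite[Chapter 15]{Z}. Let $\Phi(\omega,t)$ be measurable in $\omega$ and a Young function in $t$. The \emph{Musielak--Orlicz space} $L^\Phi$ has unit ball $\{f:\int\Phi(\cdot,|f|)\,d\mu\le1\}$. Its associate space is $L^{\Phi^*}$, with an equivalent norm. For these facts on duality see \cite{DHHR,HH}.

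We use the minimax theorem in the following form \cite{F}. If $S$ is compact and convex, $T$ is convex, and $\Theta:S\times T\to\R$ is convex and continuous in the first variable and concave in the second, then $\min_S\sup_T\Theta=\sup_T\min_S\Theta$.

Let $F$ be submodular, $0\le w'\le w$ and $z\ge0$. Submodularity for the pair $w$, $w'\vee z$, together with monotonicity, gives
\begin{equation}\label{eq:dr}
   F(w\vee z)-F(w)\le F(w'\vee z)-F(w').
\end{equation}
By telescoping, for $b,w_1,\ldots,w_k\ge0$,
\begin{equation}\label{eq:sub}
   F(b\vee w_1\vee\dots\vee w_k)-F(b)\le\sum_{j=1}^k\big(F(b\vee w_j)-F(b)\big).
\end{equation}
The $\ell_q$-norms are submodular, by concavity of $t^{1/q}$ if $q<\infty$ and by a limit if $q=\infty$. Hence so are all norms $\Ex\norm{(x_iX_i)}_q$.

The next three lemmas are known, apart from details of formulation; see \cite{GLSW,GLSW2}, \cite{CPR,ACPP} and \cite{ADSY}, respectively. We include proofs of the versions we need.

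\begin{lem}\label{lem:ind}
Let $1\le q\le\infty$, let $X_1,\ldots,X_n$ be integrable and not almost surely zero, and put $\psi_i(t)=\Ex\norm{(1,tX_i)}_q-1$. Then $\Ex\norm{(x_iX_i)}_q\le2\norm{x}_\psi$. If the $X_i$ are independent, then also $\Ex\norm{(x_iX_i)}_q\ge\norm{x}_\psi$.
\end{lem}
\begin{proof}
Put $z_i=x_iX_i$. By \eqref{eq:sub} we have $\norm{z}_q\le1+\sum_i(\norm{(1,z_i)}_q-1)$, which gives the upper bound. For the lower bound let $S_0=0$, $S_i=\norm{(z_1,\ldots,z_i)}_q$, and assume $\Ex S_n=1$. The function $h(s,u)=\norm{(s,u)}_q-s$ is convex and nonincreasing in $s\ge0$. Independence and Jensen's inequality yield
$$
   1=\sum_i\Ex h(S_{i-1},z_i)\ge\sum_i\Ex h(1,z_i)=\sum_i\psi_i(|x_i|).
$$
Thus $\norm{x}_\psi\le1$.
\end{proof}

\begin{lem}\label{lem:inv}
Every Musielak--Orlicz norm on $\R^n$ is $5$-equivalent to a norm generated by independent random variables.
\end{lem}
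\begin{proof}
Every Young function is an increasing limit of finite maxima of functions $(st-c)^+$ with $s,c>0$. The corresponding norms converge pointwise, and hence uniformly on the sphere. So it suffices to obtain the constant $4$ when
$$
   M_i(t)=\int(t/y-1)^+\,d\nu_i(y),
$$
where $d\nu_i=y\,dM_i'$ is a finitely supported measure on $(0,\infty)$.

If $\nu_i$ has mass at most $1$, put $\tilde\nu_i=\nu_i$. Otherwise let $\tilde\nu_i$ be its leftmost part of mass $1$, and let $y_i$ be the largest point of the support of $\tilde\nu_i$. Let $\tilde M_i\le M_i$ be the function given by $\tilde\nu_i$. In the second case $\tilde M_i=M_i$ on $[0,y_i]$ and $\tilde M_i(t)\ge t/y_i-1$. So in both cases $\tilde M_i(t)\le1$ implies $M_i(t/2)\le\tilde M_i(t)$, and therefore $\norm{\cdot}_{\tilde M}\le\norm{\cdot}_M\le2\norm{\cdot}_{\tilde M}$. Let $X_i$ take the value $1/y$ with probability $\tilde\nu_i(\{y\})$, and the value $0$ otherwise. Lemma \ref{lem:ind} applies with $q=\infty$ and $\psi_i=\tilde M_i$.
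\end{proof}

\begin{lem}\label{lem:gap2}
A submodular norm $F$ on $\R^n$ has correlation gap at most $2$.
\end{lem}
\begin{proof}
Let $\xi\ge0$, let $\zeta=\xi^{\rm ind}$ be independent of $\xi$, and put $\zeta_{<i}=\sum_{j<i}\zeta_je_j$. By \eqref{eq:sub} and \eqref{eq:dr},
$$
   F(\xi)\le F(\zeta\vee\xi)\le F(\zeta)+\sum_i\big(F(\zeta_{<i}\vee\xi_ie_i)-F(\zeta_{<i})\big).
$$
In expectation we may replace $\xi_i$ by $\zeta_i$ in the $i$-th term. The sum then telescopes to $\Ex F(\zeta)$.
\end{proof}

\section{The Characterization}

We begin with two observations common to Theorems \ref{main} and \ref{function}. Let $X$ be as in Theorem \ref{function}; this includes $\R^n$ with a lattice norm. Let $F$ and $G$ be equivalent submodular norms on $X$ and $X'$, and set
\begin{align*}
   \cK&=\{\xi\in X'_+:\ip{\xi}{w}\le F(w)\text{ for all }w\in X_+\},\\
   \cL&=\{\eta\in X_+:\ip{z}{\eta}\le G(z)\text{ for all }z\in X'_+\}.
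\end{align*}
Each of these sets is bounded and contains the positive part of a ball around $0$. After multiplying $G$ by a constant we may assume
\begin{equation}\label{eq:normal}
   \sup\{\ip{\xi}{\eta}:\xi\in\cK,\ \eta\in\cL\}=1.
\end{equation}
Fix $a\in\cK$ and $b\in\cL$. For $\xi\in X'_+$ and $\eta\in X_+$ define
\begin{align*}
   P(\xi)&=\inf\{\ip{u}{b}:0\le u\le a,\ a-u+\xi\in\cK\},\\
   Q(\eta)&=\inf\{\ip{a}{v}:0\le v\le b,\ b-v+\eta\in\cL\},
\end{align*}
where $\inf\emptyset=\infty$. Thus $P(\xi)$ measures how much of $a$ has to be removed to make room for $\xi$. If the pair $(a,b)$ is nearly extremal, then $P$ and $Q$ nearly satisfy Young's inequality.

\begin{lem}\label{lem:young}
If $\ip ab\ge1-\varepsilon$, then $\ip{\xi}{\eta}\le P(\xi)+Q(\eta)+\varepsilon$ for all $\xi\in X'_+$ and $\eta\in X_+$.
\end{lem}
\begin{proof}
Let $u,v$ be admissible in the two infima. All of $u,v,a-u,b-v,\xi,\eta$ are nonnegative, so \eqref{eq:normal} gives
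\begin{align*}
   1&\ge\ip{a-u+\xi}{b-v+\eta}\ge\ip{a-u}{b-v}+\ip{\xi}{\eta}\\
    &\ge1-\varepsilon-\ip ub-\ip av+\ip{\xi}{\eta}.\qedhere
\end{align*}
\end{proof}

Submodularity enters through the second observation.

\begin{lem}\label{lem:exchange}
If $\xi\in X'_+$ vanishes outside a measurable set $A$, then
\begin{equation}\label{eq:conj}
   P(\xi)\le\sup\big\{\ip{\xi}{w}-F(b\vee w)+F(b):w\in X_+,\ w=w\one_A\big\}.
\end{equation}
If $A_1,\ldots,A_k$ are disjoint, $\xi\in\cK$ and $\eta\in\cL$, then
\begin{equation}\label{eq:sum}
   \sum_jP(\xi\one_{A_j})\le F(b),\qquad\sum_jQ(\eta\one_{A_j})\le G(a).
\end{equation}
\end{lem}
\begin{proof}
For $z\in X'_+$, the supremum of $\ip zw-F(w)$ over $w\in X_+$ is $0$ if $z\in\cK$ and $\infty$ otherwise. Writing $u=\theta a$, we get
$$
   P(\xi)=\inf_{0\le\theta\le1}\ \sup_{w\in X_+}\Big(\ip{\theta a}{b}+\ip{(1-\theta)a+\xi}{w}-F(w)\Big).
$$
The functions $\theta$ form a weak$^*$ compact convex subset of $L_\infty$. The expression is affine and weak$^*$ continuous in $\theta$, and concave in $w$. By the minimax theorem,
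$$
   P(\xi)=\sup_{w\in X_+}\big(\ip{a}{b\wedge w}+\ip{\xi}{w}-F(w)\big).
$$
Now $\ip{a}{b\wedge w}\le F(b\wedge w)\le F(b)+F(w)-F(b\vee w)$. Hence $P(\xi)$ is at most the supremum of $\ip{\xi}{w}-F(b\vee w)+F(b)$. Replacing $w$ by $w\one_A$ does not decrease this quantity, which proves \eqref{eq:conj}.

Next let $\xi\in\cK$, let $w_j\ge0$ be supported in $A_j$, and put $w=\sum_jw_j$. By \eqref{eq:sub} and $\ip{\xi}{w}\le F(w)\le F(b\vee w)$,
$$
   \sum_j\big(\ip{\xi}{w_j}-F(b\vee w_j)+F(b)\big)\le\ip{\xi}{w}-F(b\vee w)+F(b)\le F(b).
$$
Together with \eqref{eq:conj}, this gives the first inequality in \eqref{eq:sum}. The second follows by interchanging $X$ and $X'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The assumptions give $F\le G_*\le\beta\norm{\cdot}$. Multiply $G$ by the constant $G_*(b)\ge1$. By the choice of $b$ these inequalities persist, and now $F(b)=G_*(b)=1$. The sets $\cK$ and $\cL$ are the positive parts of the unit balls of $F_*$ and $G_*$. So \eqref{eq:normal} holds and $b\in\cL$. Choose $a\in\cK$ with $\ip ab=1$. Then $G(a)=1$.

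The functions \eqref{eq:formula} are finite Young functions, and \eqref{eq:conj} with $A=\{i\}$ says that $P(se_i)\le M_i^*(s)$. Lemma \ref{lem:young} with $\varepsilon=0$ gives
$$
   st\le M_i^*(s)+Q(te_i)\qquad\text{for all }s,t\ge0.
$$
Therefore $M_i(t)=M_i^{**}(t)\le Q(te_i)$. If $x\in\cL$, then \eqref{eq:sum} shows that
$$
   \sum_iM_i(x_i)\le\sum_iQ(x_ie_i)\le1.
$$
Hence $\norm{\cdot}_M\le G_*\le\beta\norm{\cdot}$. On the other hand, if $x\ge0$ and $\sum_iM_i(x_i)\le1$, then \eqref{eq:sub} gives $F(x)\le F(b\vee x)\le2$. Hence $\norm{\cdot}\le\alpha F\le2\alpha\norm{\cdot}_M$.

The converse follows from Lemma \ref{lem:inv}, applied to $M$ and to $M^*$.
\end{proof}

\begin{anm}
Perturbing a pair at which a bilinear form attains its norm is a known route to Grothendieck inequalities \cite{H}. Lemma \ref{lem:exchange} is modelled on matroid exchange, and $P$ resembles the prices used in \cite{KW}. For a general duality between submodularity and exchange, also proved by minimax, see \cite{LS}. When $\cK$ and $\cL$ are matroid polytopes, the supremum in \eqref{eq:normal} is the subject of Edmonds' intersection theorem \cite{E}.
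\end{anm}

If $F$ is of the form \eqref{eq:gen}, then \eqref{eq:formula} reads
$$
   M_i(t)=\Ex\Big(t|X_i|-\max_jb_j|X_j|\Big)^+.
$$
This is a mixture of the extreme functions $(t-y)^+$ on which the inversion formula of \cite{CPR} rests. It tells us which independent variables to take.

\begin{cor}\label{cor:density}
Let $1\le q\le\infty$, let $X_1,\ldots,X_n$ be integrable and not almost surely zero, and put $F(x)=\Ex\norm{(x_iX_i)}_q$. Suppose that $F_*$ is $\beta$-equivalent to a submodular norm. Then there is a random variable $Z>0$ with $\Ex Z=1$ and the following property. If $Y_1,\ldots,Y_n$ are independent and $Y_i$ has the distribution of $X_i/Z$ under $Z\,d\Pb$, then
$$
   \tfrac12F(x)\le\Ex\norm{(x_iY_i)}_q\le6\beta F(x),\qquad x\in\R^n.
$$
\end{cor}
\begin{proof}
Apply Theorem \ref{main} with $\norm{\cdot}=F$, so that $\norm{\cdot}_M\le\beta F$. Put $Z_0=\norm{(b_jX_j)}_q$ and $Z=(1-\frac1{2n})Z_0+\frac1{2n}$. Both have mean $1$, and $\Ex|Z-Z_0|\le1/n$. The function attached to $Y_i$ in Lemma \ref{lem:ind} is
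$$
   \psi_i(t)=\Ex\big(\norm{(Z,tX_i)}_q-Z\big).
$$
Let $\psi_i^0$ be the same expression with $Z_0$ in place of $Z$. The integrand is $1$-Lipschitz in $Z$, so $\psi_i\le\psi_i^0+1/n$. If $q=\infty$, then $\psi_i^0=M_i$. If $q<\infty$, then
$$
   M_i(t)=\Ex\Big(\big(Z_0^q+(t^q-b_i^q)^+|X_i|^q\big)^{1/q}-Z_0\Big).
$$
The concave function $u\mapsto(Z_0^q+u)^{1/q}-Z_0$ is subadditive, and for $Z_0>0$ it is at most $uZ_0^{1-q}/q$. Thus $\psi_i^0(t)\le M_i(t)+\psi_i^0(b_i)$ and $\sum_i\psi_i^0(b_i)\le1$.

In either case $\sum_i\psi_i(|x_i|)\le\sum_iM_i(|x_i|)+2$, whence $\norm{\cdot}_\psi\le3\norm{\cdot}_M\le3\beta F$. Lemma \ref{lem:ind} gives the upper bound. Applied to the variables $X_i/Z$ under $Z\,d\Pb$, and then to the $Y_i$, it also gives $F(x)\le2\norm{x}_\psi\le2\Ex\norm{(x_iY_i)}_q$.
\end{proof}

\begin{anm}
Let $f_1,\ldots,f_n$ be an unconditional basic sequence in $L_1[0,1]$. By Khintchine's inequality, $\norm{\sum x_if_i}_1$ is equivalent to $F(x)=\Ex\norm{(x_if_i)}_2$. Hence $(f_i)$ is equivalent to a sequence of independent symmetric random variables in $L_1$ if and only if $F_*$ is equivalent to a submodular norm. Sufficiency is Corollary \ref{cor:density} with $q=2$, after multiplying the $Y_i$ by random signs. Necessity follows from Lemma \ref{lem:ind} and the converse part of Theorem \ref{main}. The constants depend on each other and on the unconditional constant, but not on $n$.
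\end{anm}

Theorem \ref{function} does not follow by restriction to finite partitions, because the dual of a sublattice of $X$ is a quotient of $X'$. We return to the two lemmas instead.

\begin{proof}[Proof of Theorem \ref{function}]
Passing to an equivalent measure changes $X'$ by a lattice isometry and preserves the class of Musielak--Orlicz spaces. So let $\mu$ be a probability measure.

Suppose that $F$ and $G$ are given and satisfy \eqref{eq:normal}. Let $C_0\ge1$ bound $F$ on $\cL$ and $G$ on $\cK$. Consider pairs $\gamma=(\mathcal P,k)$, where $\mathcal P$ is a finite partition of $\Omega$ into sets of positive measure and $k\ge1$ is an integer. They are directed by refinement of $\mathcal P$ and by the size of $k$. For each $\gamma$ choose $a\in\cK$ and $b\in\cL$ with $\ip ab\ge1-k^{-1}\min_{A\in\mathcal P}\mu(A)$. With the corresponding $P$ and $Q$, define for $\xi\in\cK$ and $\eta\in\cL$
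$$
   p_\xi^\gamma=\sum_{A\in\mathcal P}\frac{P(\xi\one_A)}{\mu(A)}\one_A,\qquad
   q_\eta^\gamma=\sum_{A\in\mathcal P}\frac{Q(\eta\one_A)}{\mu(A)}\one_A.
$$
By \eqref{eq:sum} these nonnegative functions have integral at most $C_0$. By Lemma \ref{lem:young},
$$
   \Ex_\mu(\xi\eta\mid\mathcal P)\le p_\xi^\gamma+q_\eta^\gamma+1/k.
$$
The left side tends to $\xi\eta$ in $L_1$. Take weak$^*$ limits in $L_\infty^*$ along one ultrafilter containing all tails of the directed set. Then apply the projection of $L_\infty^*$ onto $L_1$ that takes countably additive parts, which is positive and contractive \cite{YH}. We obtain functions $p_\xi,q_\eta\ge0$ of integral at most $C_0$ such that
\begin{equation}\label{eq:pointwise}
   \xi\eta\le p_\xi+q_\eta\quad\text{a.e., for each }\xi\in\cK\text{ and }\eta\in\cL.
\end{equation}

Choose a countable set $\cK_0\subset\cK$ which, for every rational $t>0$, realizes the essential supremum of the family $(t\xi-p_\xi)^+$, $\xi\in\cK$. Put
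$$
   \Phi(\omega,t)=\sup_{\xi\in\cK_0}\big(t\xi(\omega)-p_\xi(\omega)\big)^+.
$$
This function is convex, nondecreasing and left-continuous in $t$, and it vanishes at $t=0$. For $\eta\in\cL$, inequality \eqref{eq:pointwise} gives $\Phi(\cdot,\eta)\le q_\eta$ a.e. For $\xi\in\cK$, we have almost everywhere $t\xi\le\Phi(\cdot,t)+p_\xi$ for all rational $t>0$, and hence for all $t\ge0$. Since $\cK$ and $\cL$ contain strictly positive functions, $\Phi(\omega,\cdot)$ is a Young function for almost every $\omega$.

The first of these inequalities shows that $\cL$ is bounded in $L^\Phi$. The second shows that $\int\Phi(\cdot,|f|)\,d\mu\le1$ implies $\ip{\xi}{|f|}\le1+C_0$ for all $\xi\in\cK$. So the unit ball of $L^\Phi$ is bounded in $X''=X$. Thus $X=L^\Phi$ with equivalent norms.

For the converse it suffices to renorm $L^\Phi$, since its associate space is of the same kind. Fix a strictly positive $h\in L^\Phi$. For a finite partition $\mathcal P$, the span of the functions $h\one_A$, $A\in\mathcal P$, carries the Musielak--Orlicz norm with $M_A(t)=\int_A\Phi(\cdot,th)\,d\mu$. By Lemma \ref{lem:inv} it has a submodular norm between $\norm{\cdot}_\Phi$ and $5\norm{\cdot}_\Phi$. An ultrafilter limit over $\mathcal P$ gives such a norm $F$ on the union of these spans. It extends by continuity to $hL_\infty$. For general $f$ put $F(f)=\sup_kF(|f|\wedge kh)$. Truncation of nonnegative functions is subadditive and preserves $\vee$ and $\wedge$, so $F$ is a submodular norm. The Fatou property shows that it obeys the same two bounds.
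\end{proof}

\section{The Correlation Gap}

We first prove the upper bounds in Theorem \ref{gap}. Let $\norm{\cdot}$ and $\norm{\cdot}_*$ have correlation gap at most $K$, and put $\kappa=2K$. Rescaling the coordinates changes neither $d$ nor the hypotheses, so we assume $\norm{e_i}=\norm{e_i}_*=1$. Both unit balls then lie in $[-1,1]^n$.

A \emph{system} is a countable set of indices $\sigma$ with summable weights $\lambda_\sigma>0$ and labels $i_\sigma\in\{1,\ldots,n\}$ and $s_\sigma,t_\sigma\in[0,1]$. Its \emph{value} is $\sum_\sigma\lambda_\sigma s_\sigma t_\sigma$. A \emph{configuration} is a finitely supported family $N=(N_\sigma)$ of nonnegative integers, which we view as $N_\sigma$ points placed at $\sigma$. We call $(\lambda,s)$ \emph{feasible} for a norm if there is a random configuration $N$ with intensity $\Ex N_\sigma=\lambda_\sigma$ such that $\sum_\sigma N_\sigma s_\sigma e_{i_\sigma}$ has norm at most $1$ almost surely. Feasibility depends only on the image of $\lambda$ under $\sigma\mapsto(i_\sigma,s_\sigma)$, and it is preserved when this image is decreased. Indeed, points can be relabelled or deleted at random.

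For $0<\rho\le1$, a \emph{$\rho$-system} is a system such that $(\lambda,s)$ is feasible for one of the norms $\norm{\cdot}$, $\norm{\cdot}_*$, and $(\lambda/\rho,t)$ is feasible for the other. It is then a $\rho'$-system for all $\rho'\in[\rho,1]$. Since $\sum_\sigma\lambda_\sigma t_\sigma/\rho\le n$,
\begin{equation}\label{eq:trivial}
   \text{a $\rho$-system has value at most }\rho n.
\end{equation}
Let $V\in[1,n]$ be the supremum of the values of all $1$-systems. We will show that $V$ controls $d$, and that a system of large value can be turned into one with a much smaller $\rho$. Then \eqref{eq:trivial} limits how often this can be repeated.

\begin{lem}\label{lem:V}
We have $d(\norm{\cdot})\le2V$.
\end{lem}
\begin{proof}
This is a separation argument, as in \cite{MS}. Let $\mathcal C\subset C[0,1]$ be the compact convex set of convex, nondecreasing, $1$-Lipschitz functions vanishing at $0$. We extend them by $\infty$ on $(1,\infty)$. Let $\xi$ and $\eta$ be finitely valued random vectors in the positive parts of the two unit balls. The quantity
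$$
   \Theta=\sum_i\big(\Ex M_i(\xi_i)+\Ex M_i^*(\eta_i)\big)
$$
is convex and continuous in $M\in\mathcal C^n$, and affine in the pair of distributions.

For each $i$, couple $\xi_i$ and $\eta_i$ as nondecreasing functions of one uniform variable, and let $S_i\subset[0,1]^2$ be the support of the coupling. Let $M_i\in\mathcal C$ be the primitive of $u\mapsto\max\{t:(s,t)\in S_i,\ s\le u\}$, where $\max\emptyset=0$. Then $M_i(s)+M_i^*(t)=st$ on $S_i$. For this $M$, therefore, $\Theta$ is the value of the $1$-system formed by the triples $(i,s,t)$ with $(s,t)\in S_i$, weighted by their probabilities. So $\min_M\Theta\le V$.

By the minimax theorem there is one $M\in\mathcal C^n$ with
$$
   \sum_iM_i(|x_i|)+\sum_iM_i^*(|y_i|)\le V\qquad\text{whenever }\norm{x}\le1,\ \norm{y}_*\le1.
$$
Both sums are nonnegative. Hence $\norm{\cdot}_{M/V}\le\norm{\cdot}$, and Young's inequality gives $\norm{\cdot}\le2V\norm{\cdot}_{M/V}$.
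\end{proof}

A \emph{Poisson configuration} of intensity $\lambda$ has independent Poisson entries with means $\lambda_\sigma$. If $\delta_\sigma$ denotes a single point at $\sigma$, then
\begin{equation}\label{eq:mecke}
   \Ex\big[N_\sigma h(N-\delta_\sigma)\big]=\lambda_\sigma\Ex h(N)
\end{equation}
for all $h\ge0$, where terms with $N_\sigma=0$ are read as $0$. The next lemma is a version of the duality between correlation gaps and contention resolution schemes \cite{CVZ}.

\begin{lem}\label{lem:select}
Let $(\lambda,s)$ be feasible for $\norm{\cdot}$, and let $N$ be a Poisson configuration of intensity $\lambda$. There are functions $f_\sigma\ge0$ on configurations such that $\Ex f_\sigma(N)=1$ and, for every value of $N$,
$$
   \Big\lVert\sum_\sigma N_\sigma f_\sigma(N-\delta_\sigma)s_\sigma e_{i_\sigma}\Big\rVert\le\kappa.
$$
The same holds with $\norm{\cdot}_*$ in place of $\norm{\cdot}$.
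\end{lem}
\begin{proof}
Consider all families of $[0,1]$-valued functions $x_\sigma$ on configurations such that $\norm{\sum_\sigma N_\sigma x_\sigma(N-\delta_\sigma)e_{i_\sigma}}\le1$ for every value of $N$. The resulting vectors $(\Ex x_\sigma(N))_\sigma$ form a convex set $S$. It is compact in the product topology and closed under decreasing coordinates towards $0$. It suffices to show that $s/\kappa\in S$, for then we may take $f_\sigma=\kappa x_\sigma/s_\sigma$, and $f_\sigma=1$ if $s_\sigma=0$. By separation, we have to check that
\begin{equation}\label{eq:separate}
   \sum_\sigma\lambda_\sigma w_\sigma s_\sigma\le\kappa\max_{c\in S}\sum_\sigma\lambda_\sigma w_\sigma c_\sigma
\end{equation}
for all finitely supported $w\ge0$.

Put $W(N)_i=\max\{w_\sigma:N_\sigma\ge1,\ i_\sigma=i\}$. Using \eqref{eq:mecke} and optimizing separately for each value of $N$, we see that the maximum in \eqref{eq:separate} equals $\Ex\norm{W(N)}_*$. Let $N^0$ be a random configuration showing feasibility, and let $\zeta=W(N^0)^{\rm ind}$. Then
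$$
   \sum_\sigma\lambda_\sigma w_\sigma s_\sigma=\Ex\sum_\sigma N^0_\sigma s_\sigma w_\sigma\le\Ex\norm{W(N^0)}_*\le K\,\Ex\norm{\zeta}_*.
$$
For $u\ge0$ let $\ell$ be the total weight of $\{\sigma:i_\sigma=i,\ w_\sigma>u\}$. Then
$$
   \Pb(\zeta_i>u)\le\min(1,\ell)\le2(1-e^{-\ell})=2\,\Pb(W(N)_i>u).
$$
The coordinates of $W(N)$ are independent. So $W(N)$ stochastically dominates the vector obtained from $\zeta$ by keeping each coordinate independently with probability $1/2$. By Jensen's inequality $\Ex\norm{\zeta}_*\le2\Ex\norm{W(N)}_*$, and \eqref{eq:separate} follows.
\end{proof}

We shall use the lemma through the following consequence. Take as new indices the pairs $(\sigma,Z)$, where $Z$ is a configuration, with
\begin{equation}\label{eq:relabel}
   \text{weights }\lambda_\sigma\Pb(N=Z)\quad\text{and labels }i_\sigma,\ s_\sigma f_\sigma(Z)/\kappa.
\end{equation}
These are again feasible. To see this, move each point $\sigma$ of $N$ to the index $(\sigma,N-\delta_\sigma)$ and apply \eqref{eq:mecke}.

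\begin{lem}\label{lem:step}
Suppose there is a $\rho$-system of value at least $v$. Let $A\ge1$, let $r$ be an integer with $1\le r\le v/(64\kappa^2)$, and assume that $\varepsilon=2(128\rho A/r)^{r/2}\le1$. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item There is a system $(\lambda',s',t')$ of value at least $v/(4\kappa\rho)$ such that $(\rho A\lambda',s')$ is feasible for one of the two norms and $(\lambda',t')$ for the other.
\item There is an $\varepsilon$-system of value at least $v/(4\kappa)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $N$ and $\tilde N$ be Poisson configurations of intensities $\lambda$ and $\lambda/\rho$. Lemma \ref{lem:select} gives functions $f_\sigma$ for $(\lambda,s)$ and $g_\sigma$ for $(\lambda/\rho,t)$. Put $\bar g_\sigma=g_\sigma\one_{\{g_\sigma\le A\}}$, and let $I$ be the set of indices with $\Ex\bar g_\sigma(\tilde N)\ge1/2$.

Suppose first that the indices outside $I$ contribute at least $v/2$ to the value. Take the pairs $(\sigma,Z)$ with $\sigma\notin I$ and $g_\sigma(Z)>A$. Give them weights $\lambda'=\lambda_\sigma\Pb(\tilde N=Z)/\rho$ and labels $i_\sigma$, $s'=s_\sigma$, $t'=t_\sigma g_\sigma(Z)/\kappa$. Then $(\lambda',t')$ is feasible by \eqref{eq:relabel}. By Markov's inequality the weights belonging to one $\sigma$ sum to at most $\lambda_\sigma/(\rho A)$, so $(\rho A\lambda',s')$ is feasible. Since $\Ex(g_\sigma-\bar g_\sigma)(\tilde N)\ge1/2$ for $\sigma\notin I$, the value is at least $v/(4\kappa\rho)$. This is (a).

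Now suppose that $I$ contributes at least $v/2$. Colour the points of $N$ independently and uniformly with $r$ colours. The colour classes $N^1,\ldots,N^r$ are independent Poisson configurations of intensity $\lambda/r$. We realize $\tilde N$ as $N^1+N'$, where $N'$ is independent of all colour classes and is Poisson of intensity $\lambda/\rho-\lambda/r$. For $\sigma\in I$ put $h_\sigma(Z)=\Ex\bar g_\sigma(Z+N')$. Then $\Ex h_\sigma(N^1)\ge1/2$.

To bound the variance, split $\tilde N$ into $\lfloor r/\rho\rfloor$ independent copies of $N^1$ and an independent remainder. The centred functions of the different copies form orthogonal subspaces of $L_2$. Projecting $\bar g_\sigma(\tilde N)$ onto them and using $\Ex\bar g_\sigma(\tilde N)^2\le A$, we get
$$
   \operatorname{Var}h_\sigma(N^1)\le\frac{2\rho A}{r},\qquad\text{hence}\qquad\Pb\big(h_\sigma(N^1)<\tfrac14\big)\le\frac{32\rho A}{r}.
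$$
Let $H_\sigma$ be the event that $h_\sigma(N^l)<1/4$ for at least $r/2$ colours $l$. Then $\Pb(H_\sigma)\le2^r(32\rho A/r)^{r/2}=\varepsilon/2$. Let $\mathcal B_\sigma$ be the set of configurations $Z$ with $\Pb(H_\sigma\mid N=Z)\ge1/2$. Then $\Pb(N\in\mathcal B_\sigma)\le\varepsilon$, and by the symmetry of the colours
\begin{equation}\label{eq:good}
   \Ex\big(h_\sigma(N^1)\mid N\big)=\Ex\Big(\frac1r\sum_{l=1}^rh_\sigma(N^l)\Bigm|N\Big)\ge\frac1{16}\qquad\text{if }N\notin\mathcal B_\sigma.
\end{equation}

The two vectors that Lemma \ref{lem:select} attaches to $N$ and $\tilde N$ have inner product at most $\kappa^2$. Since $N_\sigma\tilde N_\sigma\ge N^1_\sigma$, this implies
$$
   \sum_\sigma N_\sigma^1\,s_\sigma t_\sigma\,f_\sigma(N-\delta_\sigma)\,g_\sigma(\tilde N-\delta_\sigma)\le\kappa^2.
$$
Take expectations, apply \eqref{eq:mecke} to $N^1$, and then use \eqref{eq:good}. We obtain
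$$
   r\kappa^2\ge\sum_\sigma\lambda_\sigma s_\sigma t_\sigma\Ex\big[f_\sigma(N)g_\sigma(\tilde N)\big]
   \ge\frac1{16}\sum_{\sigma\in I}\lambda_\sigma s_\sigma t_\sigma\Ex\big[f_\sigma(N)\one_{\{N\notin\mathcal B_\sigma\}}\big].
$$
As $\Ex f_\sigma(N)=1$, it follows that
$$
   \sum_{\sigma\in I}\lambda_\sigma s_\sigma t_\sigma\Ex\big[f_\sigma(N)\one_{\{N\in\mathcal B_\sigma\}}\big]\ge\frac v2-16r\kappa^2\ge\frac v4.
$$
Restrict \eqref{eq:relabel} to the pairs with $\sigma\in I$ and $Z\in\mathcal B_\sigma$, and keep the labels $t_\sigma$. The weights belonging to one $\sigma$ sum to at most $\varepsilon\lambda_\sigma$. So this is an $\varepsilon$-system, and its value is at least $v/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}, parts (i) and (iii)]
Put $\theta=4\kappa=8K$. We claim that, for $A\ge1$,
\begin{equation}\label{eq:start}
   V\ge2^{16}\kappa^2A\quad\Longrightarrow\quad\text{some $\tfrac1A$-system has value at least }\frac V{2\theta}.
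\end{equation}
Indeed, apply Lemma \ref{lem:step} with $\rho=1$, $v=V/2$ and $r=\lceil256A\rceil$, so that $\varepsilon\le2^{1-128A}\le1/A$. In case (b) we are done. In case (a) we interchange $s'$ and $t'$.

(i) By Lemma \ref{lem:V} we may assume $V\ge2^{16}\kappa^2\theta^6$. Put $v_j=V/(2\theta^j)$, and let $J\ge1$ be the largest integer with $v_J\ge2^{14}\kappa^2$. For $1\le j\le J$ put
$$
   r_j=\Big\lfloor\frac{v_j}{64\kappa^2}\Big\rfloor\ge\max\big(256,4\theta^{J-j}\big).
$$
Define $\rho_1=\theta^{-6}$ and $\rho_{j+1}=\rho_j^{r_j/4}$. In particular $\rho_j\le\theta^{-6j}$.

We show that for each $j\le J+1$ there is a $\rho_j$-system of value at least $v_j$. For $j=1$ this is \eqref{eq:start}. Given such a system with $j\le J$, apply Lemma \ref{lem:step} with $A=\rho_j^{-1/2}$ and $r=r_j$. Then $\varepsilon\le\rho_{j+1}$. In case (a), multiplying the weights by $\rho_jA\le1$ would give a $1$-system of value at least $Av_j/\theta\ge\theta^{2j-1}V/2>V$, which is impossible. So (b) holds, and the induction is complete.

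Since $v_{J+1}\ge1$, we conclude from \eqref{eq:trivial} that
$$
   \log n\ge\log\frac1{\rho_{J+1}}\ge\prod_{j=1}^J\frac{r_j}4\ge\theta^{J(J-1)/2}.
$$
Hence $(J-1)\log\theta\le\sqrt{2\log\theta\,\log\log n}$. By the maximality of $J$ we have $V\le2^{15}\kappa^2\theta^{J+1}$, and Lemma \ref{lem:V} gives (i).

(iii) Put $\tau=1/(64K)$. We show that every $\frac1m$-system has value at most $1+2\tau V$. Let $N$ be a random configuration showing that $(m\lambda,t)$ is feasible, and put $y=\sum_\sigma N_\sigma t_\sigma e_{i_\sigma}$. By the hypothesis, $y$ does not have $m$ disjoint pieces of norm at least $\tau$.

Call a coordinate large if $y_i\ge\tau$. There are fewer than $m$ large coordinates. Let $m\lambda'$ be the intensity of the points of $N$ that lie on large coordinates. Since $y_i\le1$, we get $\sum_\sigma\lambda'_\sigma t_\sigma\le1$.

Group the other coordinates greedily into blocks on which $y$ has norm in $[\tau,2\tau)$, and one last block on which it has norm less than $\tau$. There are at most $m$ blocks, and we add empty ones to get exactly $m$. Keep only the points of $N$ in one uniformly chosen block. This shows that $(\lambda-\lambda',t/(2\tau))$ is feasible, once indices of weight zero are dropped. Hence $\sum_\sigma(\lambda_\sigma-\lambda'_\sigma)s_\sigma t_\sigma\le2\tau V$, which proves the bound on the value.

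If $V\ge2^{16}\kappa^2m$, then \eqref{eq:start} gives $V/(16K)\le1+V/(32K)$. This means $V\le32K$, a contradiction. So $V<2^{16}\kappa^2m$, and Lemma \ref{lem:V} gives (iii).
\end{proof}

It remains to show that the iteration in (i) cannot be avoided. The example is dual to the sum of an $\ell_1(\ell_\infty)$-norm and a Lorentz norm. Let $T_j(y)$ be the sum of the $j$ largest numbers among the $|y_i|$. This norm is submodular, because $T_j(y)=\int_0^\infty\min(j,\#\{i:|y_i|>t\})\,dt$.

\begin{bsp}\label{example}
Let $B,m\ge2$ be integers, $R=B^m$, and $r_k=B^k$ for $0\le k\le m$. Define
$$
   a_m=4,\qquad a_{k-1}=2r_ka_k,\qquad L=R^{a_0},\qquad n_k=LR^{-a_k},
$$
so that $1=n_0<n_1<\dots<n_m$ are integers. On the space of $L\times R$ matrices let $\norm{\cdot}$ be the dual of the submodular norm
$$
   F(y)=\sum_{l=1}^L\max_{1\le j\le R}|y_{lj}|+\sum_{k=1}^m\frac1{r_k}T_{n_k}(y).
$$
Then $\norm{\cdot}$ has correlation gap at most $25B$, while $d(\norm{\cdot})\ge B^m/4$.
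\end{bsp}
\begin{proof}
The unit ball of $\norm{\cdot}$ consists of the matrices $u+\sum_{k=1}^mv_k/r_k$, where each row of $u$ has $\ell_1$-norm at most $1$, $\norm{v_k}_\infty\le1$ and $\norm{v_k}_1\le n_k$. In particular $\frac12\norm{x}_\infty\le\norm{x}\le\norm{x}_1$.

Call a row of a matrix $x\ge0$ \emph{$k$-crowded} if those of its entries that are at least $4/r_k$ have sum at least $4$. Let $c_k(x)$ be the number of such rows. We compare the norm with these numbers. First,
\begin{equation}\label{eq:few}
   \norm{x}\le1\quad\Longrightarrow\quad c_k(x)\le n_{k-1}\qquad(1\le k\le m).
\end{equation}
Indeed, entrywise $x\le|u|+w+2/r_k$, where $w=\sum_{1\le j<k}|v_j|/r_j$ satisfies $\norm{w}_1\le n_{k-1}$. On a $k$-crowded row the entries of $(x-2/r_k)^+$ sum to at least $2$, so those of $w$ sum to at least $1$.

Second, if all entries of $x$ lie in $[0,1]$, then
\begin{equation}\label{eq:upper}
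   \norm{x}\le8+4B\Big(1+\sum_{k=1}^m\frac{R\,c_k(x)}{n_k}\Big).
\end{equation}
A row that is not $m$-crowded has sum at most $8$. For any other row let $k$ be minimal such that the row is $k$-crowded; note that $k\ge1$. Its entries of size at least $4/r_{k-1}$ have sum less than $4$, and the others are less than $4B/r_k$. Thus $x\le u+4B\sum_kr_k^{-1}\one_{A_k}$, where $u\ge0$ has row sums at most $8$ and $A_k$ is the union of the $k$-crowded rows. As $|A_k|=R\,c_k(x)$, this gives \eqref{eq:upper}.

To bound the gap, let $\xi\ge0$ satisfy $\Ex\norm{\xi^{\rm ind}}=1/2$. Then $\Ex\norm{\xi^{\rm ind}}_\infty\le1$, and Lemma \ref{lem:ind} with $q=\infty$ gives $\Ex\norm{(\xi-1)^+}_1\le1$. So $\Ex\norm{\xi}\le1+\Ex\norm{\zeta}$, where $\zeta=\xi\wedge1$. By Markov's inequality and \eqref{eq:few}, we have $c_k(\zeta^{\rm ind})\le n_{k-1}$ with probability at least $1/2$. This count is a sum of independent indicators, so its variance is at most its mean. Chebyshev's inequality therefore yields $\Ex c_k(\zeta^{\rm ind})\le10n_{k-1}$.

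Fix a row, and let $p$ and $p'$ be the probabilities that it is $k$-crowded for $\zeta$ and for $\zeta^{\rm ind}$. We claim that $p\le R\,(p')^{1/r_k}$. Let $0<\pi<p/R$. For each entry $i$ of the row choose $z_i$ with $\Pb(\zeta_i>z_i)\le\pi\le\Pb(\zeta_i\ge z_i)$. With positive probability the row of $\zeta$ is $k$-crowded and bounded by $z$. So the row $z$ is $k$-crowded. At most $r_k$ of its entries are needed for this, whence $p'\ge\pi^{r_k}$. The claim follows.

We sum over the rows and use concavity. Since $10^{1/r_k}\le R$ and $a_k\ge4$,
$$
   \Ex c_k(\zeta)\le LR\Big(\frac{10n_{k-1}}L\Big)^{1/r_k}\le LR^{2-2a_k}\le\frac{n_k}{R^2}.
$$
As $m\le R$, inequality \eqref{eq:upper} gives $\Ex\norm{\xi}\le9+8B$. So the gap is at most $18+16B\le25B$.

Finally, suppose that $\norm{\cdot}_M\le\norm{\cdot}\le D\norm{\cdot}_M$. The indicator of each of the $R$ columns has norm at most $1$. So the sum of $M_i(1)$ over all entries $i$ is at most $R$. Split the rows into $R$ groups of equal size. The indicator $x$ of one of these groups has $\norm{x}_M\le1$, and thus $\norm{x}\le D$. But $c_m(4x/R)=L/R>n_{m-1}$, so \eqref{eq:few} gives $\norm{x}>R/4$.
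\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}, part (ii)]
Let $B=\lfloor K/26\rfloor\ge2$. In Example \ref{example} we have $a_0=2^{m+2}B^{m(m+1)/2}$, so
$$
   \log\log(LR)=\tfrac12m^2\log B+O_B(m).
$$
For large $n$, the largest $m$ with $LR\le n$ therefore satisfies
$$
   m\log B\ge\sqrt{2\log B\,\log\log n}-O_B(1).
$$
Extend $F$ to $\R^n$ by adding the $\ell_1$-norm of the remaining coordinates. The new norm is submodular, so its gap is at most $2$ by Lemma \ref{lem:gap2}. Its dual is the maximum of $\norm{\cdot}$ and an $\ell_\infty$-norm, and has gap at most $25B+2\le K$. Restriction to the first $LR$ coordinates shows that this dual has $d\ge B^m/4$, as required. For the finitely many remaining $n$, take the Euclidean norm and decrease $c_K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADSY} S. Agrawal, Y. Ding, A. Saberi and Y. Ye, Price of correlations in stochastic optimization, \emph{Oper. Res.} 60 (2012), 150--162.

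\bibitem{ACPP} D. Alonso-Guti\'errez, S. Christensen, M. Passenbrunner and J. Prochno, On the distribution of random variables corresponding to Musielak--Orlicz norms, \emph{Studia Math.} 219 (2013); arXiv:1305.1442.

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, \emph{SIAM J. Comput.} 43 (2014), 1831--1879.

\bibitem{CPR} S. Christensen, J. Prochno and S. Riemer, An inversion formula for Orlicz norms and sequences of random variables, arXiv preprint, April 2012.

\bibitem{DHHR} L. Diening, P. Harjulehto, P. H\"ast\"o and M. R\r{u}\v{z}i\v{c}ka, \emph{Lebesgue and Sobolev Spaces with Variable Exponents}, Springer, 2011.

\bibitem{E} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.

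\bibitem{F} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{GLSW} Y. Gordon, A. Litvak, C. Sch\"utt and E. Werner, Orlicz norms of sequences of random variables, \emph{Ann. Probab.} 30 (2002), 1833--1853.

\bibitem{GLSW2} Y. Gordon, A. Litvak, C. Sch\"utt and E. Werner, Uniform estimates for order statistics and Orlicz functions, \emph{Positivity} 16 (2012), 1--28.

\bibitem{H} U. Haagerup, The Grothendieck inequality for bilinear forms on $C^*$-algebras, \emph{Adv. Math.} 56 (1985), 93--116.

\bibitem{HH} P. Harjulehto and P. H\"ast\"o, \emph{Orlicz Spaces and Generalized Orlicz Spaces}, Springer, 2019.

\bibitem{KW} R. Kleinberg and S. M. Weinberg, Matroid prophet inequalities, in: \emph{Proc. 44th ACM Symposium on Theory of Computing}, 2012, 123--136.

\bibitem{KS} S. Kwapie\'n and C. Sch\"utt, Some combinatorial and probabilistic inequalities and their application to Banach space theory, \emph{Studia Math.} 82 (1985), 91--106; part II, 95 (1989), 141--154.

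\bibitem{LS} F. L\'eger and M. Sylvestre, A synthetic approach to comparison principles for variational problems, with applications to optimal transport, arXiv:2506.18884.

\bibitem{LP} J. Lindenstrauss and A. Pe{\l}czy\'nski, Absolutely summing operators in $\mathcal L_p$-spaces and their applications, \emph{Studia Math.} 29 (1968), 275--326.

\bibitem{MS} S. J. Montgomery-Smith and E. M. Semenov, Random rearrangements and operators, arXiv:math/9704213.

\bibitem{PRS} K. Patton, M. Russo and S. Singla, Submodular norms with applications to online facility location and stochastic probing, arXiv:2310.04548.

\bibitem{P} G. Pisier, Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert, \emph{Ann. Sci. \'Ecole Norm. Sup.} 13 (1980), 23--43.

\bibitem{YH} K. Yosida and E. Hewitt, Finitely additive measures, \emph{Trans. Amer. Math. Soc.} 72 (1952), 46--66.

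\bibitem{Z} A. C. Zaanen, \emph{Integration}, North-Holland, 1967.

\end{thebibliography}

\end{document}
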